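\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\he}{\widehat{\eta}}

\begin{document}
\title{Consistency of penalized likelihood estimates in mixture cure additive hazards models -- a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Ma (2024) fit a mixture cure additive hazards model to partly interval-censored data by constrained maximum penalized likelihood. Their consistency theorem states that the estimated regression coefficients and baseline hazard converge almost surely, the latter uniformly. We give a three-step proof whose only tools are the strong law of large numbers and the Arzel\`a--Ascoli theorem. Their regularity conditions are in a supplement that was not available to us, so we start from those printed by Ma et al.\ (2019) for the corresponding Cox model theorem. We add two conditions and show by examples that neither can be deleted.
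\end{abstract}

\section{Introduction}

In many survival studies some subjects are cured, and the event times of the others are known either exactly or only up to an interval. Li and Ma (2024) describe such data by combining a logistic model for susceptibility (Farewell, 1982) with an additive hazards model (Lin and Ying, 1994). They expand the baseline hazard in $m$ basis functions and compute maximum penalized likelihood (MPL) estimates under non-negativity constraints. Their Theorem 4.1, the subject of this paper, asserts strong consistency when $m=n^\nu$, $0<\nu<1$, and the smoothing parameter is $o(n)$.

That theorem follows Li and Ma (2019) and parallels Theorem 1 of Ma et al.\ (2019), who adopt the sieve argument of Xue et al.\ (2004). Arguments of this type bound the covering numbers of a class of log-likelihoods and obtain a uniform law of large numbers from an exponential inequality. They then pass from the Kullback--Leibler divergence to the parameters. The present model adds two difficulties. Firstly, the log-likelihood has four kinds of terms, and three of them are unbounded below. Secondly, the constraints are imposed at finitely many random times, so a feasible parameter need not define a probability distribution. Sanyal and Djangang (2026) handle sample-dependent constraints in a related latent-class model, but only for a fixed baseline grid.

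Our proof rests on three observations.
\begin{enumerate}
\item All four likelihood terms are averages of one density, so they need no separate treatment.
\item The logarithm has a Lipschitz majorant, defined on the whole real line, that still singles out the true parameter. This removes the singularities and accommodates negative hazards.
\item A one-sided approximation of the true hazard is always feasible, and its likelihood ratio has a deterministic lower bound.
\end{enumerate}
The ordinary strong law then suffices. No covering number, exponential inequality or Kullback--Leibler estimate is needed.

The compactness scheme is that of Wald (1949), and obtaining compactness of a sieve from a smoothness bound is familiar from Gallant and Nychka (1987). Replacing the log-likelihood ratio by a better-behaved function is also an established idea; see Pfanzagl (1988), van de Geer (1993) and Wong and Shen (1995). Our contribution is the particular short argument.

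We have not seen the Supplementary Materials of Li and Ma (2024), which contain their proof and their Assumptions A1--A3. We therefore cannot certify that our conditions coincide with theirs. Instead we compare ours with the list in Ma et al.\ (2019), and we show what fails when the restrictive ones are removed.

Section 2 sets up the likelihood. Section 3 gives the assumptions, the theorem with its complete proof, and some complements. Section 4 concludes. The Supplementary Materials at the end prove the complements and are not used in the main proof.

\section{Model and likelihood function}

Subjects are independent and identically distributed. All finite positive observation times lie in a fixed interval $[a,b]$, where $0\le a<b$. A subject has covariates $V=(w,z,x(\cdot))$, with $x$ a left-continuous step function on $[0,b]$. For a parameter $\eta=(h,\beta,\alpha,\gamma)$, where $h$ is a baseline hazard on $[0,b]$, put
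\[
\pi_\eta=\frac{1}{1+e^{-z^\top\gamma}},\qquad
\lambda_\eta(t)=h(t)+x(t)^\top\beta+w^\top\alpha,\qquad
S_\eta(t)=\exp\Big\{-\int_0^t\lambda_\eta(s)\,ds\Big\}.
\]
The true value is $\eta_0=(h_{00},\beta_0,\alpha_0,\gamma_0)$, and we abbreviate the subscript $\eta_0$ to $0$. In particular $\lambda_0\ge0$. We use the norm $\|\eta\|=\sup|h|+\|(\beta,\alpha,\gamma)\|_2$.

Let $T$ be the event time if the event occurs by time $b$, and let $T=\infty$ otherwise. Give $\cT=(0,b]\cup\{\infty\}$ the measure $\mu$ equal to Lebesgue measure plus a unit mass at $\infty$, and define
\[
f_\eta(t)=\pi_\eta\lambda_\eta(t)S_\eta(t)\quad(t\le b),\qquad
f_\eta(\infty)=1-\pi_\eta+\pi_\eta S_\eta(b).
\]
Given $V$, the $\mu$-density of $T$ is $f_0$. Since $\lambda_\eta S_\eta=-S_\eta'$ almost everywhere, $\int f_\eta\,d\mu=1$ whatever the sign of $\lambda_\eta$.

The inspection times cut $\cT$ into finitely many left-open intervals, called cells. Some cells, never the one containing $\infty$, are monitored. If $T$ falls in a monitored cell it is recorded exactly. Otherwise only its cell is recorded. Censoring is independent: this design $\cD$ is independent of $T$ given $V$.

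Let $p_\eta$ equal $f_\eta$ on monitored cells, and the $\mu$-average of $f_\eta$ over the cell on each other cell. The integrals of $f_\eta$ over a first, a middle and a last cell are
\[
\pi_\eta\{1-S_\eta(t^R)\},\qquad
\pi_\eta\{S_\eta(t^L)-S_\eta(t^R)\},\qquad
1-\pi_\eta+\pi_\eta S_\eta(t^L).
\]
These are the contributions of left-, interval- and right-censored subjects. Hence the log-likelihood $\ell$ of Li and Ma (2024) satisfies
\[
n^{-1}\{\ell(\eta)-\ell(\eta_0)\}=\Pn\log L_\eta,\qquad L_\eta=p_\eta(T)/p_0(T),
\]
where $\Pn$ is the sample average and $\log y=-\infty$ for $y\le0$. By construction,
\begin{equation}\label{avg}
\int p_\eta\,d\mu=1,\qquad E\{g(T)\mid V,\cD\}=\int g\,p_0\,d\mu,
\end{equation}
for every non-negative or integrable $g$ that is constant on each unmonitored cell.

Let $\cA_n$ be the set of admissible baseline hazards $\sum_{u=1}^m\theta_u\psi_u$, with $\theta_u\ge0$ and $\psi_u\ge 0$. Let $\cB$ be the set of admissible regression coefficients. The MPL estimate $\he=(\widehat h,\widehat\beta,\widehat\alpha,\widehat\gamma)$ is any maximizer over $\cA_n\times\cB$ of
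\[
\Phi(\eta)=\ell(\eta)-\omega J(h),\qquad J(h)=\int_0^b h''(t)^2\,dt,\qquad \omega\ge0,
\]
subject to $\lambda_\eta\ge0$ at each subject's measurement times. We write $\rho_n=\omega/n$.

\section{Asymptotic properties of the MPL estimators}

\subsection{Assumptions}

Fix a constant $C$. Let $\Gamma$ be the set of all $\eta$ with $(\beta,\alpha,\gamma)\in\cB$ and $h:[0,b]\to[0,C]$ measurable.

\begin{description}
\item[C1.] The covariates are bounded and $\cB$ is a compact box centred at $0$. The set $\Gamma$ contains $\eta_0$ and every $\cA_n\times\cB$, and $h_{00}$ is continuous on $[a,b]$.
\item[C2.] There is $c>0$ such that, for each $\varepsilon\in(0,1)$ and all large $n$, some $g_n\in\cA_n$ satisfies $0\le g_n-(1-\varepsilon)h_{00}\le c\varepsilon$, with $J(g_n)$ bounded in $n$.
\item[C3.] $J$ is bounded on $\bigcup_n\cA_n$ or, more generally, the functions in $\bigcup_n\cA_n$ have a common modulus of continuity.
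\item[C4.] The model is identifiable: if $\eta\in\Gamma$ and almost surely $p_\eta=p_0$ $\mu$-a.e., then $(\beta,\alpha,\gamma)=(\beta_0,\alpha_0,\gamma_0)$ and $h=h_{00}$ a.e.\ on $[a,b]$.
\item[C5.] Almost surely, $\lambda_0(t)>0$ for almost every $t\in[0,b]$.
\end{description}

Conditions C1--C3 follow from those of Ma et al.\ (2019, Sections 4.1--4.2), read on $[0,b]$. They assume bounded covariates, a box of coefficients and uniformly bounded baseline hazards, the true one being differentiable. This gives C1. Their A2 says that $J$ is bounded on the parameter space and on the sieves, and they use this bound uniformly in $n$. This gives C3. Their A4 says that every admissible baseline hazard is a uniform limit of sieve elements. Applied to $(1-\varepsilon)h_{00}+\varepsilon C_2$, where $C_2$ is their upper bound for hazards, it gives C2 with $c=2C_2$.

Conditions C4 and C5 are not in their list, and Section S3 shows that the theorem is false if either is simply deleted. Proposition \ref{ident} derives C4 from conditions on the design, and Remark \ref{zero} gives alternatives to C5. Hazards need not be bounded away from zero, inspection times need not be separated, and exact observations need not occur.

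\subsection{Consistency}

\begin{theorem}\label{main}
Suppose that C1--C5 hold and $\rho_n\to0$. Then, almost surely,
\begin{enumerate}
\item $\|\widehat\gamma-\gamma_0\|_2\to0$,
\item $\|\widehat\beta-\beta_0\|_2\to0$,
\item $\|\widehat\alpha-\alpha_0\|_2\to0$, and
\item $\sup_{t\in[a,b]}|\widehat h(t)-h_{00}(t)|\to0$.
\end{enumerate}
There is no restriction on $m$. In particular, $m=n^\nu$ is allowed for every $\nu\in(0,1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a criterion that singles out $\eta_0$.}
The covariates and $\Gamma$ are bounded, so $|f_\eta-f_{\eta'}|\le\kappa\|\eta-\eta'\|$ for $\eta,\eta'\in\Gamma$ and a constant $\kappa$. Averaging over cells preserves this bound. With $Y=\kappa/p_0(T)$, equation (\ref{avg}) and C5 give
\begin{equation}\label{ratio}
|L_\eta-L_{\eta'}|\le Y\|\eta-\eta'\|,\qquad EY\le\kappa(b+1),\qquad
EL_\eta=E\int_{\{p_0>0\}}p_\eta\,d\mu=1.
\end{equation}
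Define
\[
\varphi(y)=\begin{cases}y-1,&y\le1,\\ \log y,&y>1,\end{cases}
\qquad\qquad Q(\eta)=E\varphi(L_\eta).
\]
The function $\varphi$ is $1$-Lipschitz on $\mathbb R$, so $Q$ is finite and continuous on $\Gamma$. Moreover $\log y\le\varphi(y)\le y-1$, and the second inequality is strict for $y>1$. If $Q(\eta)\ge0$, then $0\le E\varphi(L_\eta)\le EL_\eta-1\le0$. This forces $L_\eta\le1$ almost surely and $EL_\eta=1$, so $L_\eta=1$ almost surely. By C5 and C4,
\begin{equation}\label{sep}
Q(\eta)\ge0\quad\Longrightarrow\quad
(\beta,\alpha,\gamma)=(\beta_0,\alpha_0,\gamma_0)\ \text{ and }\ h=h_{00}\text{ a.e.\ on }[a,b].
\end{equation}

\emph{Step 2: a feasible competitor.}
Fix $\varepsilon\in(0,1)$, take $g_n$ from C2, and put $\eta_n=(g_n,(1-\varepsilon)\beta_0,(1-\varepsilon)\alpha_0,\gamma_0)$. Then
\[
0\le(1-\varepsilon)\lambda_0\le\lambda_{\eta_n}\le\lambda_0+c\varepsilon .
\]
Thus $\eta_n$ is feasible, and $f_{\eta_n}\ge(1-\varepsilon)e^{-bc\varepsilon}f_0$ on $\cT$. Averaging preserves this bound too. Since $\Phi(\he)\ge\Phi(\eta_n)$ and $J\ge0$,
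\[
\Pn\varphi(L_{\he})\ge\Pn\log L_{\he}\ge\log(1-\varepsilon)-bc\varepsilon-\rho_nJ(g_n).
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{equation}\label{low}
\liminf_n\Pn\varphi(L_{\he})\ge0.
\end{equation}

\emph{Step 3: passage to the limit.}
If $0\le h\le C$ and $J(h)<\infty$, then $|h'|\le C/b$ at some point, and so $|h'|\le C/b+\{bJ(h)\}^{1/2}$ everywhere. Under either form of C3, the Arzel\`a--Ascoli theorem therefore places all the sets $\cA_n\times\cB$ in one compact set $K\subset\Gamma$.

Let $K'$ be a countable dense subset of $K$. By the strong law, almost surely $\Pn Y\to EY$ and $\Pn\varphi(L_\eta)\to Q(\eta)$ for all $\eta\in K'$. Fix such an outcome and any limit point $\eta_*$ of $\he$. For $\eta\in K'$, (\ref{ratio}) gives
\[
\Pn\varphi(L_{\he})\le\Pn\varphi(L_\eta)+\|\he-\eta\|\,\Pn Y .
\]
Along a subsequence converging to $\eta_*$, (\ref{low}) yields $0\le Q(\eta)+\|\eta_*-\eta\|\,EY$. Letting $\eta\to\eta_*$ gives $Q(\eta_*)\ge0$. By (\ref{sep}) and continuity, $\eta_*$ has the true regression coefficients and its baseline hazard equals $h_{00}$ on $[a,b]$. This holds for every limit point in the compact set $K$, which proves 1--4.
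\end{proof}

\begin{remark}
Step 2 is deterministic, and $K$ can be chosen to depend only on the bounds in C1 and C3. The knots and $\omega$ may therefore depend on the data, provided those bounds are non-random and both C2 and $\rho_n\to0$ hold almost surely.
\end{remark}

\begin{remark}\label{zero}
Condition C5 is unnecessary if every limit point $\eta_*$ has $\lambda_{\eta_*}\ge0$ almost surely. Indeed $p_{\eta_*}$ is then a probability density, so $EL_{\eta_*}\le1$, and $L_{\eta_*}=1$ almost surely forces $p_{\eta_*}=p_0$ $\mu$-a.e. This is all that Step 1 needs. It applies when non-negativity is enforced at all times and covariate values.

It also applies when, given $V$, each open subinterval of $(0,b)$ contains a measurement time with positive probability. Suppose that $\eta\in K$ has a hazard that is negative somewhere with positive probability. Then, with positive probability, a subject has a constraint that $\eta$ violates by some fixed margin. Almost surely such a subject appears, and it makes a whole ball around $\eta$ infeasible. Countably many of these balls cover all such $\eta$. Sanyal and Djangang (2026) use the same idea.
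\end{remark}

\subsection{Unbounded penalty and identifiability}

Condition C3 is what makes the growth of $m$ irrelevant. Without it, conclusion 4 can fail for every $\nu\in(0,1)$, even for cubic splines (Section S3). The other conclusions survive, and only Step 3 changes. The next result allows any basis, including indicator functions, and any non-negative penalty $J$.

\begin{theorem}\label{general}
Suppose that C1, C2, C4 and C5 hold, the basis is non-random, $m=o(n)$ and $\rho_n\to0$. Then, almost surely, conclusions 1--3 hold and
\[
\sup_{t\in[a,b]}\Big|\int_a^t(\widehat h-h_{00})\Big|\to0 .
\]
Up to a null set, conclusion 4 holds if and only if
\begin{equation}\label{equi}
\lim_{\delta\downarrow0}\ \limsup_n\ \sup_{s,t\in[a,b],\,|s-t|\le\delta}|\widehat h(s)-\widehat h(t)|=0 .
\end{equation}
\end{theorem}
\noindent The proof is in Section S1.

\medskip
A bounded hazard leaves $S_0(b)>0$, so the cure probability cannot be read off from a plateau of the survival curve. One continuous covariate with a non-zero effect identifies it nevertheless.

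\begin{proposition}\label{ident}
Under C1, condition C4 holds if $S_0(b)<1$ almost surely and
\begin{enumerate}
\item given $V$, each open subinterval of $(a,b)$ has positive probability of containing an inspection time or a monitored time;
\item $E(zz^\top)$ and $\int_a^b\mathrm{Cov}\{(x(t),w)\}\,dt$ are non-singular; and
\item some time-fixed covariate, appearing in $w$, in $z$ or in both, has a non-zero true coefficient, and its conditional distribution given the other covariates almost surely has infinite support.
\end{enumerate}
\end{proposition}
\noindent The proof is in Section S2.

\subsection{A fixed number of basis functions}

Theorem 4.2 of Li and Ma (2024) concerns a fixed basis, with $\eta=(\theta,\beta,\alpha,\gamma)$ and $h_{00}=\sum_u\theta_{0u}\psi_u$. Suppose that the basis is bounded and linearly independent in $L^2[a,b]$, and that $\theta$ ranges over a compact set containing $\theta_0$. The consistency statement of that theorem then follows from the proof above: compactness is automatic, and $\eta_0$ itself is the competitor in Step 2.

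Its normality statement needs more than the printed condition $\rho_n\to0$. Ma et al.\ (2019) assume $\rho_n=o(n^{-1/2})$. We record the exact requirement, which comes from the usual Taylor expansion and for which we claim no novelty.

\begin{proposition}\label{normal}
Let $\he\to\eta_0$ in probability, and let $\rho_n\to0$ be non-random. Suppose that, with probability tending to one, only non-negativity constraints are active and their null space is spanned by the orthonormal columns of a fixed matrix $U$. Along that space and near $\eta_0$, let $\log p_\eta(T)$ have continuous second derivatives dominated by an integrable variable. Let its score in these directions at $\eta_0$ have mean zero and non-singular covariance $U^\top GU$, where $G=-E\nabla^2\log p_{\eta}(T)|_{\eta_0}$. Then
\[
\sqrt n(\he-\eta_0)\to N\big(0,\,U(U^\top GU)^{-1}U^\top\big)
\]
in distribution if and only if $\sqrt n\,\rho_nU^\top\nabla J(\eta_0)\to0$.
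\end{proposition}
\noindent Section S4 contains the proof and an example in which the last condition fails.

\section{Conclusion}

With a bounded penalty, strong consistency of the constrained MPL estimates follows from one elementary inequality, one deterministic comparison and the strong law on a compact set. The argument covers all censoring types at once and allows data-dependent knots and smoothing. Without a bounded penalty, the regression estimates remain consistent when $m=o(n)$, but uniform consistency of the baseline hazard can fail.

\section*{Supplementary Materials}

\subsection*{S1. Proof of Theorem \ref{general}}

Steps 1 and 2 did not use C3, so (\ref{ratio})--(\ref{low}) remain valid. We replace the strong law by a standard net argument.

Let $d$ be the diameter of $\Gamma$, so that $|\varphi(L_\eta)|\le dY$. Fix $M,\delta>0$. The set $\cA_n\times\cB$ lies in a normed space of dimension $v=o(n)$. Comparing volumes shows that it has a $\delta$-net of at most $(1+2d/\delta)^v=e^{o(n)}$ points. By the inequality of Hoeffding (1963), the sample mean of $\varphi(L_\eta)1\{Y\le M\}$ deviates from its expectation by more than $\delta$ with probability at most $2\exp\{-n\delta^2/(2d^2M^2)\}$. A union bound over the net and the Borel--Cantelli lemma give, almost surely,
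\[
\limsup_n\sup_{\eta\in\cA_n\times\cB}|\Pn\varphi(L_\eta)-Q(\eta)|
\le\delta+2M\delta+2d\,E[Y1\{Y>M\}].
\]
Let $\delta\to0$ and then $M\to\infty$. By (\ref{low}), $\liminf Q(\he)\ge0$ almost surely.

Fix such an outcome. Every subsequence has a further subsequence along which the regression coefficients converge and $\widehat h$ converges weakly in $L^2[0,b]$. Call the limit $\eta_*\in\Gamma$. For each $V$ we have $S_{\he}\to S_{\eta_*}$ uniformly, and hence $\int g(f_{\he}-f_{\eta_*})\,d\mu\to0$ for every bounded measurable $g$. Take $g=\varphi'(p_{\eta_*}/p_0)$, which lies in $[0,1]$ and is constant on unmonitored cells. Concavity of $\varphi$, equation (\ref{avg}), C5 and dominated convergence give
\[
Q(\he)-Q(\eta_*)\le E\int g\,(f_{\he}-f_{\eta_*})\,d\mu\to0,
\]
where $\he$ is held fixed in the expectation. Thus $Q(\eta_*)\ge0$. Now (\ref{sep}) gives conclusions 1--3 and pointwise convergence of the integrals. That convergence is uniform because the integrands are uniformly bounded.

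Conclusion 4 implies (\ref{equi}) because $h_{00}$ is uniformly continuous on $[a,b]$. Conversely, $\widehat h(t)-h_{00}(t)$ differs from its average over an interval of length $\delta$ containing $t$ by at most the sum of the two moduli of continuity. For fixed $\delta$ these averages tend to zero uniformly, so (\ref{equi}) implies conclusion 4. \qed

\subsection*{S2. Proof of Proposition \ref{ident}}

Suppose that $p_\eta=p_0$ $\mu$-a.e., almost surely. Integrating over $(0,t]$ gives
\[
\pi_\eta\{1-S_\eta(t)\}=\pi_0\{1-S_0(t)\}
\]
at every inspection time and monitored time. By hypothesis 1 and continuity, almost surely this holds for all $t\in[a,b]$.

Let $s$ be the covariate in hypothesis 3, and fix the others. Write $1/\pi_\eta=1+Be^{-gs}$ and $S_\eta(t)=A(t)e^{-kts}$, with $A(t),B>0$. Use the subscript $0$ for the true values, so that $(g_0,k_0)\ne(0,0)$. Then
\[
(1+B_0e^{-g_0s})\{1-A(t)e^{-kts}\}=(1+Be^{-gs})\{1-A_0(t)e^{-k_0ts}\}
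\]
for infinitely many $s$. A non-zero finite sum of real exponentials has finitely many real zeros, so we may compare coefficients.

The exponents are affine functions of $t$, and distinct affine functions agree for at most one $t$. Choose $t$ near $b$ that avoids these coincidences and has $S_0(t)<1$ for one of the values of $s$. Terms whose exponents have different slopes in $t$ cannot cancel, so $k=k_0$. There are two cases.
\begin{itemize}
\item If $k_0\ne0$, the terms of slope zero give $\pi_\eta=\pi_0$.
\item If $k_0=0$, then $g_0\ne0$ and $A_0(t)<1$. Hence $A(t)<1$ and $g\ne0$. The constant terms give $A(t)=A_0(t)$, and again $\pi_\eta=\pi_0$.
\end{itemize}

Thus $z^\top(\gamma-\gamma_0)=0$ almost surely, so $\gamma=\gamma_0$ and $S_\eta=S_0$ on $[a,b]$. Differentiating, for almost every $t\in[a,b]$ we have
\[
x(t)^\top(\beta-\beta_0)+w^\top(\alpha-\alpha_0)=h_{00}(t)-h(t)\quad\text{almost surely.}
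\]
The right side is non-random. Hypothesis 2 gives $\beta=\beta_0$ and $\alpha=\alpha_0$, and then $h=h_{00}$ a.e.\ on $[a,b]$. \qed

\subsection*{S3. Conditions C3, C4 and C5 cannot be deleted}

In these examples $a=0$, all of $(0,b]$ is monitored, and the only measurement time is $\min(T,b)$.

\emph{Condition C3.} Let $b=1$, $h_{00}=1$ and $\omega=0$. Let the only covariate be $z\sim\mathrm{Uniform}(0,1)$, with $\gamma_0=1$. Use $m=\lfloor n^\nu\rfloor$ cubic B-splines with coefficients in $[0,2]$. Take equally spaced knots, together with four extra knots on each side of $1/2$ within $I_n=[1/2-n^{-3},1/2+n^{-3}]$. Conditions C1, C2 and C5 hold, and C4 holds by Proposition \ref{ident}.

Each B-spline that is non-zero at $1/2$ is supported in $I_n$. The probability that one of the first $n$ subjects has an event in $I_n$ is at most $2n^{-2}$. So, almost surely for all large $n$, there is no such event and some subject has $T=\infty$. Then $\ell$ is strictly decreasing in the coefficients of those B-splines, and $\widehat h(1/2)=0\ne h_{00}(1/2)$.

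\emph{Condition C4.} Let the only covariate be $z\equiv1$, so that $E(zz^\top)$ is non-singular. For any $\pi\in(\pi_0,1)$, the function $S=1-(\pi_0/\pi)(1-S_0)$ has a hazard between $0$ and $h_{00}$, as smooth as $h_{00}$. The pairs $(\pi,S)$ and $(\pi_0,S_0)$ give the same distribution of the data, so no estimator is consistent at both.

\emph{Condition C5.} Let $b=2$, and take $z$ and $\gamma_0$ as in the first example. Add an independent $w\sim\mathrm{Bernoulli}(1/2)$ with $\alpha_0=-1$, and let $h_{00}(t)=1+(t-1)_+^3$. Proposition \ref{ident} gives C4. Let $k\ge0$ be smooth, supported in $(0,1)$, with integral one. Obtain $\eta_1$ from $\eta_0$ by replacing $h_{00}$ with $h_{00}-\varepsilon k$.

Subjects with $w=1$ have $T>1$, so $\eta_1$ is always feasible for small $\varepsilon$. For these subjects $\log L_{\eta_1}\ge\varepsilon1\{T\le2\}$. For subjects with $w=0$, the ratio $L_{\eta_1}$ has mean one and is uniformly $1+O(\varepsilon)$, so its logarithm has mean $O(\varepsilon^2)$. Hence $E\log L_{\eta_1}>0$ for a small fixed $\varepsilon$.

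Take any sieves that satisfy C1--C3 and contain $h_{00}-\varepsilon k$. Then $\liminf\Pn\log L_{\he}>0$ almost surely. Since $\Pn\log L_{\he}\le\|\he-\eta_0\|\,\Pn Y$, the estimate is inconsistent.

\subsection*{S4. Proof of Proposition \ref{normal} and an example}

The constraints are homogeneous and linear. With probability tending to one, $\he$ therefore lies in the column space of $U$ and $U^\top\nabla\Phi(\he)=0$. By consistency $\eta_0$ lies in the same space, so $\he-\eta_0=U\xi_n$. Integrate the Hessian along the segment from $\eta_0$ to $\he$. The law of large numbers, domination and $\rho_n\to0$ give
\[
\{U^\top GU+o_p(1)\}\sqrt n\,\xi_n=n^{-1/2}U^\top\nabla\ell(\eta_0)-\sqrt n\,\rho_nU^\top\nabla J(\eta_0).
\]
The first term on the right converges to $N(0,U^\top GU)$ and the second is non-random. Both directions follow from Slutsky's lemma. \qed

\medskip
For an example, take the design and covariate of the first example in Section S3. Let $\psi_1,\psi_2\ge0$ be non-zero smooth functions with disjoint supports in $(0,1)$. Let $\theta_0=(1,0)$, with $\theta\in[0,2]^2$ and $\gamma\in[-2,2]$. Consistency follows from Section 3.4, Remark \ref{zero} and Proposition \ref{ident}.

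No event falls in the support of $\psi_2$, so $\widehat\theta_2=0$ once some subject has $T=\infty$. Thus $U$ spans the $(\theta_1,\gamma)$ directions. Along them the densities have common support, and the log-densities have bounded first and second derivatives near $\eta_0$. The score of an event at time $t$ is $\big(1-\int_0^t\psi_1,\ z(1-\pi_0)\big)$, so the information is non-singular. However, $U^\top\nabla J(\eta_0)=(2J(\psi_1),0)^\top\ne0$. The stated normal limit therefore fails for $\rho_n=n^{-1/4}$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Farewell, V.~T. (1982). The use of mixture models for the analysis of survival data with long-term survivors. \emph{Biometrics} 38, 1041--1046.
\item Gallant, A.~R. and Nychka, D.~W. (1987). Semi-nonparametric maximum likelihood estimation. \emph{Econometrica} 55, 363--390.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
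\item Li, J. and Ma, J. (2019). Maximum penalized likelihood estimation of additive hazards models with partly interval censoring. \emph{Comput. Statist. Data Anal.} 137, 170--180.
\item Li, J. and Ma, J. (2024). Mixture cure semiparametric additive hazard models under partly interval censoring -- a penalized likelihood approach. arXiv:2401.01234.
\item Lin, D.~Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81, 61--71.
\item Ma, J., Couturier, D.-L., Heritier, S. and Marschner, I. (2019). Proportional hazards model with partly interval censoring and its penalized likelihood estimation. arXiv:1904.06789.
\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{J. Statist. Plann. Inference} 19, 137--158.
\item Sanyal, N. and Djangang, P.~M. (2026). Latent-class additive hazards regression for competing risks. arXiv:2612.37988.
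\item van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} 21, 14--44.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.
\item Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\item Xue, H., Lam, K.~F. and Li, G. (2004). Sieve maximum likelihood estimator for semiparametric regression models with current status data. \emph{J. Amer. Statist. Assoc.} 99, 346--356.
\end{list}

\end{document}
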